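\documentclass[envcountsame]{llncs}
\usepackage{amsfonts,amsmath}

\renewcommand{\P}[1]{\mathbb{P}\left[{#1}\right]}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Ex}[2]{\mathbb{E}_{#1}\left[{#2}\right]}
\newcommand{\rev}[2]{\mathbb{R}_{#1}\left[{#2}\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[{#1}\right]}
\newcommand{\vmax}{V_{\max}}

\begin{document}
\title{The Geometric Lower Bound on Revenue\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sivan, Syrgkanis and Tamuz consider one item and buyers with non-negative,
arbitrarily correlated values. They show that a price sampled independently
from the distribution of the highest value $\vmax$ earns at least
$\frac1e\exp(\E{\log\vmax})$ in expectation, whenever this quantity is
defined. We give a proof that rests on the symmetry between price and value
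and on the inequality $(a-b)^2\ge0$. It uses neither Jensen's inequality nor
the probability integral transform. It also covers distributions with atoms,
for which the original argument needs a repair.
\end{abstract}

\section{Introduction}

A seller with one item and $n$ buyers posts a single price, which she obtains
by sampling the distribution of the highest value $\vmax$. How much does she
earn? Sivan, Syrgkanis and Tamuz~\cite{SST12} bound her revenue from below by
$\frac1e\geo{\vmax}$, where $\geo{X}=e^{\E{\log X}}$ is the geometric
expectation. The values need only be non-negative, with $\E{\log\vmax}$
defined. This note gives a more elementary proof of their theorem.

\paragraph{Completing a square.}
Let $S(t)=\P{\vmax>t}$. The price and the highest value are independent and
identically distributed, so by symmetry the revenue is at least
$\frac12\int_0^\infty S(t)^2dt$. This is quadratic in $S$, while
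$\E{\log\vmax}$ is affine in $S$. Comparing the two therefore amounts to
minimizing a quadratic separately at each $t$. The minimizer is
$\min\{1,1/t\}$, the tail of the equal revenue distribution.

\paragraph{In what sense is this simpler?}
The proof in~\cite{T12,SST12} lowers the revenue to $\E{r(1-F(r))}$, where $F$
is the distribution function of $\vmax$ and $r\sim F$. It then takes
logarithms, applies Jensen's inequality, uses the probability integral
transform (the fact that $F(r)$ is uniform), and evaluates
$\int_0^1\log(1-y)\,dy$. That proof is already short. The saving here is in
tools and cases, not in the number of lines.
\begin{enumerate}
\item The only convexity we use is that a square is non-negative, apart from
the scalar bound $\log v\le v-1$. We never need the distribution of $F(r)$,
or a quantile function.
\item One argument covers every distribution. With atoms, $F(r)$ is not
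uniform, and the first step of the earlier proof can lose everything: if
$\vmax\equiv1$, then $\E{r(1-F(r))}=0$. That proof can be repaired by one more
device, such as writing $\vmax$ as a monotone function of a uniform variable.
In our proof a tie only helps the seller.
\item Little further work is needed for the consequences. The discarded square
identifies the case of equality, and $\int_0^\infty S(t)^2dt$ is itself a
lower bound on the revenue of a second price auction with replicated bidders.
\end{enumerate}

\subsubsection{Related Work.}
The closest work is~\cite{SST12} and its single buyer predecessor by
Tamuz~\cite{T12}. Tamuz bounds the monopoly revenue, identifies the equal
revenue distribution as the extremal case, and remarks that his argument
applies to a sampled price. Pricing by a single sample was studied by
Dhangwatnotai, Roughgarden and Yan~\cite{DRY10}, who connect it to the theorem
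of Bulow and Klemperer~\cite{BK96} on adding a bidder.

Our technique is borrowed. Writing revenue as an integral of a function of the
distribution function, and then minimizing pointwise, is an established method
in robust auction design; see Suzdaltsev~\cite{S20}, Zhang~\cite{Z22} and
Bachrach et al.~\cite{BCTYZ26}. In particular, Zhang treats two i.i.d.\ bidders
under a moment constraint by a Lagrangian argument, with an equal revenue
distribution as the worst case. The integrated square that we discard is
Cram\'er's distance between two distributions, whose expansion is familiar from
the theory of the energy distance~\cite{RS16}. Our contribution is to apply
these ideas to the geometric expectation, which we have not seen done. The
proofs below do not depend on any of the cited results.

\section{Definitions and Main Theorem}

The values $V_1,\dots,V_n\in[0,\infty)$ have an arbitrary joint distribution,
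and $\vmax=\max_iV_i$. As in~\cite{SST12}, posting a price $p$ yields the
expected revenue
\[
\rev{p}{\vmax}=p\,\P{\vmax\ge p}.
\]
We write $S(t)=\P{\vmax>t}$.

\begin{definition}
Let $X\ge0$ be a random variable for which $\E{\log X}$ is defined in
$[-\infty,\infty]$, with $\log0=-\infty$. Its geometric expectation is
$\geo{X}=\exp(\E{\log X})\in[0,\infty]$.
\end{definition}

We assume throughout that $\geo{\vmax}$ is defined, as the statement of the
theorem requires. The only general fact that we need is Tonelli's theorem, in
the form of the tail formula: for a random variable $X\ge0$ and a measurable
function $g\ge0$,
\begin{equation}\label{eq:tail}
\E{\int_0^X g(t)\,dt}=\int_0^\infty g(t)\,\P{X>t}\,dt .
\end{equation}

\begin{example}
The equal revenue distribution with parameter $c>0$ has tail
$\min\{1,c/t\}$. Every price $p\ge c$ earns exactly $c$, so a sampled price
does too. The geometric expectation is $ec$, because
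$\int_1^\infty t^{-2}\log t\,dt=1$. Hence the constant $1/e$ cannot be
improved, and the square in the proof should be centered at this tail.
\end{example}

The outer inequality below is the main theorem of~\cite{SST12}.

\begin{theorem}[Main Theorem]\label{thm:main}
Let the price $r$ be independent of the values and distributed as $\vmax$. Then
\[
\Ex{r}{\rev{r}{\vmax}}\;\ge\;\frac12\int_0^\infty S(t)^2\,dt
\;\ge\;\frac1e\,\geo{\vmax}.
\]
\end{theorem}

\begin{proof}
The seller receives more than $t\ge0$ exactly when $t<r\le\vmax$. Both $r$ and
$\vmax$ exceed $t$ with probability $S(t)^2$, and by symmetry $r\le\vmax$ on at
least half of this probability. Integrating over $t$ gives the first
inequality.

For the second, let $w(t)=\min\{1,1/t\}$, so that
$\int_0^\infty w^2=2$. By $(S-w)^2\ge0$ and~\eqref{eq:tail},
\begin{equation}\label{eq:square}
\frac12\int_0^\infty S^2
\;\ge\;\int_0^\infty wS-\frac12\int_0^\infty w^2
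\;=\;\E{\int_0^{\vmax}w-1}
\;\ge\;\E{\log\vmax}.
\end{equation}
The last step holds because $\int_0^vw-1$ equals $\log v$ for $v\ge1$, and
equals $v-1\ge\log v$ for $v\le1$.

If $\geo{\vmax}$ is $0$ there is nothing to prove, and if it is $\infty$
then~\eqref{eq:square} is the claim. Otherwise, since both sides of the claim
scale linearly with the values, choose the unit of money so that
$\geo{\vmax}=e$. Then $\E{\log\vmax}=1=\frac1e\geo{\vmax}$. \qed
\end{proof}

Keeping the square, instead of discarding it, sharpens the bound.

\begin{corollary}
Suppose that $c=\frac1e\geo{\vmax}$ is positive and finite. Then
\[
\Ex{r}{\rev{r}{\vmax}}\;\ge\;
c+\frac12\int_0^\infty\bigl(S(t)-\min\{1,c/t\}\bigr)^2dt .
\]
In particular, the revenue equals $c$ if and only if $\vmax$ has the equal
revenue distribution with parameter $c$.
\end{corollary}

\begin{proof}
Both sides scale linearly, so take $c=1$. In~\eqref{eq:square}, replace the
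first inequality by the identity
$\frac12S^2=wS-\frac12w^2+\frac12(S-w)^2$. This gives the bound. If the revenue
is $1$, then $S=w$ almost everywhere, and hence everywhere by right continuity.
The converse is the example above. \qed
\end{proof}

\section{Applications to Auctions}

We close by recovering the applications in~\cite{SST12}, with atoms allowed.
Bidders in a second price auction are assumed to bid their values.

\paragraph{A Single Anonymous Reserve.}
With reserve $r$, the second price auction sells whenever $\vmax\ge r$ and
charges at least $r$. It therefore earns at least as much as posting $r$.

\begin{corollary}
The second price auction with an anonymous reserve sampled independently from
the distribution of $\vmax$ has expected revenue at least $\frac1e\geo{\vmax}$.
\end{corollary}

\paragraph{Replicating the Buyers.}
Add $n$ bidders whose value profile is an independent copy of the original
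one, and let $\vmax'$ be their highest value. The second highest of the $2n$
values is at least $\min\{\vmax,\vmax'\}$, whose tail is $S^2$. The second
inequality of Theorem~\ref{thm:main} now applies directly, however ties are
broken.

\begin{corollary}
The second price auction with no reserve, run on the original bidders and an
independent copy of them, has expected revenue at least
$\int_0^\infty S(t)^2dt\ge\frac2e\geo{\vmax}$.
\end{corollary}

\paragraph{Revenue and Welfare Together.}
A buyer who accepts a posted price values the item at least at that price, so
welfare is at least revenue. Moreover, no individually rational mechanism has
expected revenue or welfare above $\E{\vmax}$. Theorem~\ref{thm:main} thus
gives the following.

\begin{corollary}
If $\E{\vmax}<\infty$ and $\geo{\vmax}=\alpha\,\E{\vmax}$, then a price sampled
independently from the distribution of $\vmax$ obtains, in expectation, at
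least an $\alpha/e$ fraction of both the optimal revenue and the optimal
welfare.
\end{corollary}

\begin{thebibliography}{9}

\bibitem{BCTYZ26}
N.~Bachrach, Y.-C. Chen, I.~Talgam-Cohen, X.~Yang, and W.~Zhang.
Revenue guarantee equivalence between dominant-strategy and Bayesian
mechanisms. arXiv:2610.29208, 2026.

\bibitem{BK96}
J.~Bulow and P.~Klemperer.
Auctions versus negotiations.
\emph{American Economic Review}, 86(1):180--194, 1996.

\bibitem{DRY10}
P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan.
Revenue maximization with a single sample.
In \emph{Proceedings of the 11th ACM Conference on Electronic Commerce},
pages 129--138, 2010.

\bibitem{RS16}
M.~L. Rizzo and G.~J. Sz\'ekely.
Energy distance.
\emph{WIREs Computational Statistics}, 8:27--38, 2016.

\bibitem{SST12}
B.~Sivan, V.~Syrgkanis, and O.~Tamuz.
Lower bounds on revenue of approximately optimal auctions.
arXiv:1210.0275, 2012.

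\bibitem{S20}
A.~Suzdaltsev.
Distributionally robust pricing in independent private value auctions.
arXiv:2008.01618, 2020.

\bibitem{T12}
O.~Tamuz.
A lower bound on seller revenue in single buyer monopoly auctions.
arXiv:1204.5551, 2012.

\bibitem{Z22}
W.~Zhang.
Information-robust optimal auctions.
arXiv:2205.04137, 2022.

\end{thebibliography}
\end{document}
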